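# Two Atoms Suffice for Generic Relaxed Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex optimal control problems for ordinary differential equations in $\mathbb R^p$, $p\ge2$, with terminal constraints, a compact semialgebraic control set, and $C^\infty$ time-dependent data. Carathéodory's theorem reduces optimal relaxed controls to $p+1$ atoms at each time. We prove that, for generic dynamics and running cost, every locally optimal relaxed control has at most two atoms, whatever $p$, and is $C^\infty$ outside a closed countable set of times. For normal optimal controls and $C^2$ terminal data, it suffices that the running cost be generic, the dynamics being fixed and injective in the control. The number two cannot be lowered. Finally, we show that Euler discrete extremals converging to such a control, with nontrivial limit multipliers (normal ones, if the dynamics are fixed), have at most two atoms outside a set of vanishing length.

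**Key Words.** Optimal control, nonconvexity, relaxed controls, Gamkrelidze controls, generic regularity, Goh condition, discretization.

## 1. Introduction

Existence of solutions in nonconvex optimal control is obtained by admitting relaxed controls, whose values are probability measures on the control set (Refs. 1–2). If the state has dimension $p$, measures with $p+1$ atoms are enough. These Gamkrelidze controls are the form used in computation. In the discretization of Chryssoverghi and Bacopoulos (Ref. 3), each time step carries $p+1$ control values and weights, and is finally split into $p+1$ classical pieces. The bound $p+1$ is attained in simple examples. Moreover, no regularity in time holds in general, since every measurable scalar control is optimal for some smooth problem (Ref. 4). We ask how many atoms a typical problem needs, and how they depend on time.

We show that the answer is two, in every dimension $p\ge2$. Let the control set be compact and semialgebraic. For a residual set of $C^\infty$ time-dependent dynamics and running costs, every locally optimal relaxed control consists, outside a closed countable set of times, of smooth classical arcs and smooth arcs with two atoms. One residual set serves for all horizons, initial states, terminal costs, and terminal constraints. There is also a version for normal controls in which only the running cost is perturbed, the dynamics being injective in the control (Theorem 5.1). Reachable sets and Mayer problems are treated in Theorem 5.2, and discrete controls in Theorem 6.1.

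Two atoms are necessary on an open set of data (Proposition 5.2). Hence, the generic existence of classical solutions, known for weaker topologies (Ref. 5), does not extend to the $C^\infty$ topology.

The closest earlier results concern control-affine systems. Generic singular trajectories were studied in Refs. 6–7. In particular, Chitour, Jean, and Trélat (Ref. 7) exclude optimal singular trajectories by showing that the Goh condition (Ref. 8) generically fails, and we use this idea. The generic regularity of optimal controls is a question of Agrachev (Ref. 9). Smoothness outside a countable set was proved for time-optimal controls with one input in Ref. 10, and with inputs in an even-dimensional ball in Ref. 11. Those papers also bound the order of accumulation of the exceptional times, which we do not. From them we take the device of differentiating at an accumulation time by means of an averaged control.

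Here the dependence on the control is fully nonlinear, so the atoms move and may degenerate, and the set of times with several atoms is not known to contain an interval. Two steps handle this: a Goh condition valid at individual times (Lemma 3.2), and a passage from an uncountable set of times to a formal solution of an overdetermined system (Lemma 5.1 and Proposition 5.1). The reason for the number two is that switching among three values can enclose area, and one of the two orientations lowers the cost.

## 2. Continuous Relaxed Optimal Control Problem

Smooth means $C^\infty$. A smooth function is *flat* at a point if it vanishes there with all its derivatives. The following assumptions hold throughout.

**Assumption A1.** We have $p\ge2$, and $U$ is a nonempty compact semialgebraic subset of $\mathbb R^q$.

**Assumption A2.** The pair $F=(f,L)$ belongs to $\mathcal D:=C^\infty(\mathbb R\times\mathbb R^p\times\mathbb R^q,\mathbb R^p\times\mathbb R)$.

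Assumption A1 admits finite sets, boxes, balls, spheres, and their finite unions and products. The space $\mathcal D$ is a separable Fréchet space for locally uniform convergence of all derivatives. A set is *residual* if its complement is meager; it is then dense.

Let $I=[0,T]$, and let $R$ be the set of measurable maps from $I$ to the probability measures on $U$. It is compact in the weak-star topology (Ref. 2). For a measure $\nu$ on $U$, we write $\varphi(\nu):=\int_U\varphi(u)\,\nu(du)$. The state equation, constraints, and cost are

$$x'(t)=f(t,x(t),r(t)),\qquad x(0)=x_0,\tag{1}$$

$$g_1(x(T))=0\in\mathbb R^{m_1},\qquad g_2(x(T))\le0\in\mathbb R^{m_2},\tag{2}$$

$$G_0(r):=g_0(x(T))+\int_I L(t,x(t),r(t))\,dt.\tag{3}$$

A control $r\in R$ is *admissible* if its state exists on $I$ and satisfies (2). It is *locally optimal* if it minimizes $G_0$ among the admissible controls in some neighborhood of $r$ in $R$. We call this the Bolza problem. The Mayer problem is obtained by omitting the integral in (3).

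A *smooth arc* of $r$ is an open interval on which, almost everywhere, either $r=\delta_{u_1(t)}$, or

$$r=\beta(t)\delta_{u_1(t)}+(1-\beta(t))\delta_{u_2(t)},\qquad 0<\beta(t)<1,\quad u_1(t)\ne u_2(t),$$

with smooth $u_1,u_2,\beta$. We call $r$ **elementary** if there is a closed countable set $\Gamma\subset I$ such that every component of $I\setminus\Gamma$ is a smooth arc. It is equivalent that all but countably many times lie in smooth arcs.

For $\lambda\ge0$ and $y=(t,x,z)\in\mathbb R^{2p+1}$, set

$$H(y,u):=z\cdot f(t,x,u)+\lambda L(t,x,u),\qquad X(y,u):=(1,\,f(t,x,u),\,-H_x(y,u)).\tag{4}$$

An *extremal* consists of $r$, $\lambda$, and a Lipschitz curve $y(t)=(t,x(t),z(t))$, with $(\lambda,z(t))\ne0$, such that almost everywhere

$$y'(t)=X(y(t),r(t)),\qquad \operatorname{supp}r(t)\subset M(t):=\operatorname*{argmin}_{u\in U}H(y(t),u).\tag{5}$$

By scaling, we may take $\lambda\in\{0,1\}$. The map $t\mapsto M(t)$ is upper semicontinuous.

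For differentiable $g_l$, a *multiplier* of $r$ is a nonzero triple $(\lambda_0,\lambda_1,\lambda_2)$ for which (5) holds with

$$\lambda_0\ge0,\quad\lambda_2\ge0,\quad\lambda_2\cdot g_2(x(T))=0,\quad z(T)=\sum_{l=0}^2\lambda_l\cdot g_{lx}(x(T)).\tag{6}$$

Here $\lambda=\lambda_0$ for the Bolza problem and $\lambda=0$ for the Mayer problem. The control is *normal* if all its multipliers have $\lambda_0>0$. This is automatic without terminal constraints.

Define the function, antisymmetric in $(u,v)$,

$$\Omega(y,u,v):=H_t(y,u)-H_t(y,v)+H_x(y,u)\cdot f(t,x,v)-H_x(y,v)\cdot f(t,x,u).\tag{7}$$

Along an extremal, let $\sigma(t,u):=H(y(t),u)-\min_UH(y(t),\cdot)\ge0$. For almost every $t$, the function $s\mapsto\sigma(s,r(t))$ has a minimum at $s=t$. Hence $(\min_UH)'=H_t(y,r)$ almost everywhere, and

$$\sigma_t(t,u)=\Omega(y(t),u,r(t)),\qquad\text{a.e. in }I.\tag{8}$$

We next parametrize the minimizers. Partition $U$ into finitely many smooth semialgebraic submanifolds $U_j$, $j\ge1$, and set

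$$\Lambda_j:=\{(u,\xi)\mid u\in U_j,\ \xi\perp T_uU_j\},\qquad\Lambda_0:=\bigcup_{j\ge1}(\overline{\Lambda_j}\setminus\Lambda_j).$$

The $\Lambda_j$, $j\ge1$, are disjoint semialgebraic $q$-dimensional submanifolds of $\mathbb R^{2q}$. The set $\Lambda_0$ is a finite union of submanifolds of dimension less than $q$ (Ref. 12, Sections 2.8–2.9). Cover all these manifolds by countably many smooth local parametrizations

$$w\mapsto(u(w),\xi(w)),\qquad w\in\mathbb R^d,\quad d\le q,$$

which we call *charts*. Note that $u(w)\in U$.

If $u$ minimizes a smooth function $\varphi$ on $U$, then $(u,\varphi_u(u))$ lies in some $\Lambda_j$, $j\ge1$. We represent this point in a chart with $d<q$ if it lies in $\Lambda_0$, and in a chart of $\Lambda_j$ otherwise. Its parameter solves

$$E(w):=\varphi_u(u(w))-\xi(w)=0.\tag{9}$$

The minimizer is *nondegenerate* if $d=q$ and $E_w$ is invertible. Since $E_w=\varphi_{uu}u_w-\xi_w$ and charts are immersions,

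$$E_wv=0,\ v\ne0\quad\Longrightarrow\quad u_wv\ne0.\tag{10}$$

**Lemma 2.1.** Let $\varphi(\eta,u)$ be smooth, with $\eta$ finite dimensional. Suppose that $\varphi(\eta_0,\cdot)$ has exactly $m$ minimizers on $U$, all nondegenerate. They extend to smooth functions $u_1(\eta),\dots,u_m(\eta)\in U$ which, for $\eta$ near $\eta_0$, include all minimizers of $\varphi(\eta,\cdot)$. The gradient of $\varphi(\eta,u_i(\eta))$ is $\varphi_\eta(\eta,u_i(\eta))$.

**Proof.** For $\eta$ near $\eta_0$, the pair $(u,\varphi_u)$ at any minimizer is near one of the $m$ original pairs. A point of $\Lambda_j\setminus\Lambda_0$ is not in the closure of any other $\Lambda_l$, $l\ge1$. Hence the new pair lies in the same chart, and the implicit function theorem applies to (9). The gradient formula follows from $\xi\perp TU_j$. □

## 3. Second-Order Necessary Conditions

No genericity is used in this section. We vary both the weights of $r$ and its total mass; the latter amounts to a change of time, as in Ref. 13.

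Put $\hat x=(t,x)$ and $\hat f=(1,f)$. For a bounded Borel function $\mu(t,u)$, let $\mu r$ denote the measure $\mu(t,u)\,r(t)(du)$. Define the quadratic form

$$Q(\mu):=\int_I\Big[\tfrac12H_{\hat x\hat x}(y,r)(Y,Y)+H_{\hat x}(y,\mu r)\cdot Y\Big]dt,\tag{11}$$

where

$$Y'=\hat f_{\hat x}(\hat x,r)Y+\hat f(\hat x,\mu r),\qquad Y(0)=0.$$

Its *index* is the supremum of the dimensions of the subspaces on which it is negative definite. The next lemma is of a known type (Refs. 14–15). We prove the version needed here by the penalty method of Ref. 14.

**Lemma 3.1.** Let $g_0,g_1,g_2$ be of class $C^2$. Every locally optimal control of the Bolza or Mayer problem has a multiplier for which $Q$ has finite index.

**Proof.** We treat the Bolza problem; the Mayer problem is the case $L=0$. Fix finitely many bounded Borel functions $\mu_k$, with $\mu_1=1$, and finitely many intervals $I_l\subset I$ and points $v_l\in U$. For small $\theta=(a,b)$, set

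$$\nu_\theta(s):=\Big(1+\sum_ka_k\mu_k(s,\cdot)\Big)r(s)+\sum_lb_l1_{I_l}(s)\delta_{v_l}.$$

Let $\hat x_\theta=(t_\theta,x_\theta)$ solve $\hat x_\theta'=\hat f(\hat x_\theta,\nu_\theta)$ with $\hat x_\theta(0)=(0,x_0)$, and let $c(\theta):=\int_IL(\hat x_\theta,\nu_\theta)\,ds$. These depend smoothly on $\theta$.

If $b\ge0$ and $t_\theta(T)=T$, then $r_\theta(t_\theta(s)):=\nu_\theta(s)/t_\theta'(s)$ defines a relaxed control with endpoint $x_\theta(T)$ and running cost $c(\theta)$. A change of variables shows that $r_\theta\to r$ as $\theta\to0$. Discard the inactive inequalities in (2), and convert the active ones into equations by nonnegative slack variables, which we append to $b$. Then $\theta=0$ is a local solution of

$$\min\ \phi_0(\theta):=g_0(x_\theta(T))+c(\theta),\qquad\phi(\theta)=0,\quad b\ge0.$$

Here $\phi$ has $n_0\le m_1+m_2+1$ components, the last being $t_\theta(T)-T$.

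Let $\theta_j$ minimize $\phi_0+j|\phi|^2+|\theta|^4$ over $b\ge0$ in a small closed ball. Then $\theta_j\to0$. Normalize $(1,2j\phi(\theta_j))$ to unit length, take a subsequential limit $(\lambda_0,\omega)$, and put $\mathcal L:=\lambda_0\phi_0+\omega\cdot\phi$. The first-order conditions at $\theta_j$ give $\mathcal L_a(0)=0$ and $\mathcal L_b(0)\ge0$. The second-order condition says that

$$(\phi_0+|\theta|^4)_{aa}+2j\phi\cdot\phi_{aa}$$

is nonnegative on $\ker\phi_a$ at $\theta_j$. This matrix has at most $n_0$ negative eigenvalues, and therefore so does $\mathcal L_{aa}(0)$.

Write $\omega=(\lambda_1,\lambda_2,\pi_T)$, with zero entries for inactive constraints. The slack variables give $\lambda_2\ge0$. Solve $(\pi,z)'=-H_{\hat x}(y,r)$ with $\pi(T)=\pi_T$, $z(T)$ as in (6), and $\lambda=\lambda_0$. With $\tilde H:=\pi+H$ and $\Delta:=\hat x_\theta-\hat x$, we have

$$(\pi,z)(T)\cdot\Delta(T)+\lambda[c(\theta)-c(0)]=\int_I\big[\tilde H(\hat x_\theta,z,\nu_\theta)-\tilde H(y,r)-H_{\hat x}(y,r)\cdot\Delta\big]ds.$$

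The first-order conditions thus give

$$\int_{I_l}\tilde H(y,v_l)\,ds\ge0,\qquad\int_I\tilde H(y,r)\,ds=0.\tag{12}$$

For $b=0$ and $\mu=\sum a_k\mu_k$, we have $\Delta=Y+O(|a|^2)$, so the quadratic part of the preceding identity is $Q(\mu)$. It differs from $\frac12\mathcal L_{aa}(0)$ by a form of rank at most $p$, coming from the Hessians of the $g_l$. Hence $Q$ has index at most $n_0+p$ on the span of the $\mu_k$.

The unit vectors $(\lambda_0,\omega)$ satisfying the sign conditions, (12), and this index bound form a nonempty compact set. This set decreases when the finite families are enlarged, so one vector works for all families. For this vector, $Q$ has index at most $n_0+p$. By (12), $\tilde H(y(t),u)\ge0$ everywhere and $\tilde H(y,r)=0$ almost everywhere, which gives (5). Finally, $\lambda_0=0$, $\lambda_1=0$, $\lambda_2=0$ would imply $\tilde H\equiv\pi_T$ and then $\pi_T=0$, which is impossible. □

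Let $t_0<T$ and $M(t_0)=\{u_1,\dots,u_m\}$. We call $\alpha\in\mathbb R^m$ a *tangent weight* at $t_0$ if, for some $\epsilon_j\downarrow0$,

$$\frac1{\epsilon_j}\int_{t_0}^{t_0+\epsilon_j}r(t)\,dt\ \longrightarrow\ \sum_i\alpha_i\delta_{u_i}\qquad\text{weakly-star}.$$

Since $M$ is upper semicontinuous, every sequence $\epsilon_j\downarrow0$ has a subsequence which defines a tangent weight.

The usual Goh condition holds along singular arcs (Ref. 15, Chapter 20). The following version holds at a single time, even if $r$ is classical nearby.

**Lemma 3.2.** Consider an extremal for which $Q$ has finite index. Suppose that $M(t_0)=\{u_1,\dots,u_m\}$, $m\ge2$, and that some tangent weight $\alpha$ at $t_0$ has all components positive. Then $\Omega(y(t_0),u_i,u_l)=0$ for some $i\ne l$.

**Proof.** Let $\Omega$ denote the antisymmetric matrix with these entries, and suppose that no off-diagonal entry vanishes. Choose disjoint neighborhoods $V_i$ of the $u_i$. Along a subsequence, the functions $\tau\mapsto r(t_0+\epsilon_j\tau)(V_i)$ converge weakly-star in $L^\infty(0,1)$ to functions $\beta_i\ge0$, with $\sum\beta_i=1$. Put $C(\tau):=\int_0^\tau\beta$, so that $C(1)=\alpha$. By (8) and the upper semicontinuity of $M$,

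$$0\le\sigma(t_0+\epsilon_j\tau,u_i)/\epsilon_j\ \longrightarrow\ (\Omega C(\tau))_i.$$

Thus $\Omega\alpha\ge0$. Since $\alpha\cdot\Omega\alpha=0$ and $\alpha$ is positive, $\Omega\alpha=0$. Next,

$$\alpha\cdot\Omega C(\tau)=-C(\tau)\cdot\Omega\alpha=0,$$

so $\Omega C(\tau)=0$ for every $\tau$. Hence $\Omega\beta(\tau)=0$ almost everywhere. No column of $\Omega$ is zero, so $\beta(\tau)$ has at least two positive components almost everywhere. After relabeling, $\beta_1\beta_2>0$ on a set of positive measure.

Given $K$, divide $(0,1)$ into $4K$ consecutive intervals, each meeting this set in positive measure, and group them in fours. On each group, choose step functions $\mu_1,\mu_2$ such that the curve with coordinates $B_i(\tau):=\int_0^\tau\mu_i\beta_i$ runs once around the unit square. Choose the orientation so that $\Omega_{12}\int B_1'B_2=-|\Omega_{12}|$. For a linear combination of these $K$ pairs, with coefficient vector $c\in\mathbb R^K$, we obtain

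$$B_i(0)=B_i(1)=0,\qquad\Omega_{12}\int_0^1B_1'B_2\,d\tau=-|\Omega_{12}|\,|c|^2.$$

Define $\mu^j(t_0+\epsilon_j\tau,u):=\mu_i(\tau)$ for $u\in V_i$, $i=1,2$, and $0<\tau<1$; let $\mu^j=0$ elsewhere. The corresponding $Y$ vanishes before $t_0$ and satisfies

$$Y(t_0+\epsilon_j\tau)/\epsilon_j\ \longrightarrow\ \sum_{l=1}^2B_l(\tau)\hat f(\hat x(t_0),u_l)$$

uniformly in $\tau$. Consequently, $Y=o(\epsilon_j)$ after $t_0+\epsilon_j$, and the first term of (11) is $o(\epsilon_j^2)$. Therefore,

$$\frac{Q(\mu^j)}{\epsilon_j^2}\ \longrightarrow\ \sum_{i,l=1}^2H_{\hat x}(y(t_0),u_i)\cdot\hat f(\hat x(t_0),u_l)\int_0^1B_i'B_l\,d\tau=-|\Omega_{12}|\,|c|^2.$$

These are quadratic forms in $c\in\mathbb R^K$, so they are negative definite for large $j$. Since $K$ is arbitrary, the index is infinite, a contradiction. □

## 4. Transversality

We treat two spaces $\mathcal P$ of data simultaneously.

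*Case A.* $\mathcal P=\mathcal D$, and $\lambda\in\{0,1\}$. Perturbations of $F$ take values in $\mathcal E:=\mathbb R^{p+1}$.

*Case B.* The function $f$ is fixed, $f(t,x,\cdot)$ is injective on $U$ for all $(t,x)$, $\mathcal P=\{(f,L)\mid L\text{ smooth}\}$, and $\lambda=1$. Perturbations take values in $\mathcal E:=\{0\}\times\mathbb R$.

**Lemma 4.1.** Let $\Phi(F,\eta)\in\mathbb R^{n_2}$ be defined on an open subset of $\mathcal P\times\mathbb R^{n_1}$, with $n_1<n_2$. Suppose that it is a smooth function of $\eta$ and of finitely many derivatives of $F$, evaluated at finitely many points depending smoothly on $\eta$. Call a zero of $\Phi$ *regular* if the derivative with respect to $F$ is onto there. Then the set of $F$ for which there is a regular zero is meager.

**Proof.** At a regular zero $(F_0,\eta_0)$, choose an $n_2$-dimensional space $V$ of perturbations on which the derivative is onto. This persists on an open neighborhood $\mathcal N\times B$. For any $F_1$, the zeros in $((F_1+V)\cap\mathcal N)\times B$ form a manifold of dimension $n_1$, whose projection to $F_1+V$ has measure zero.

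Let $B'\subset B$ be a compact ball centered at $\eta_0$. The set of $F\in\mathcal N$ having a zero in $B'$ is relatively closed and, by the above, has empty interior. Countably many sets $\mathcal N\times\operatorname{int}B'$ cover the regular zeros, since $\mathcal P$ is second countable. □

Fix $\lambda$ and $m$ charts $(u_i,\xi_i)$ of dimensions $d_i$, and write $w=(w_1,\dots,w_m)$. Let $H_i,f_i,X_i,\Omega_{il}$ be the functions of $(y,w)$ obtained by inserting $u_i(w_i)$ and $u_l(w_l)$ as control arguments. Points that minimize $H(y,\cdot)$ simultaneously satisfy the $mq+m-1$ equations

$$E_i:=H_u(y,u_i(w_i))-\xi_i(w_i)=0\quad(1\le i\le m),\qquad H_i-H_1=0\quad(2\le i\le m).\tag{13}$$

Put $J_i:=\partial E_i/\partial w_i$. If $m=2$ and $J_1,J_2$ are invertible, define

$$a_i:=\Big[(\Omega_{12})_y-\sum_{l=1}^2(\Omega_{12})_{w_l}J_l^{-1}(E_l)_y\Big]X_i,\qquad i=1,2.\tag{14}$$

This is the derivative of $\Omega_{12}$ along $X_i$ when $w$ moves so as to keep $E_1,E_2$ constant.

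A *formal arc* at $t_0$ consists of smooth functions $y(t)=(t,x(t),z(t))$, $w(t)$, and $\alpha(t)\in\mathbb R^m$, defined near $t_0$, such that:

- $\sum\alpha_i=1$, $(\lambda,z(t_0))\ne0$, and the points $u_i(w_i(t_0))$ are distinct;
- $y'-\sum\alpha_iX_i$ and the left sides of (13) are flat at $t_0$.

The weights $\alpha_i$ may have either sign.

**Proposition 4.1.** In each of Cases A and B, there is a residual set $\mathcal G\subset\mathcal P$ whose elements have the following properties.

(a) If $(\lambda,z)\ne0$, then $H(y,\cdot)$ has at most $2p+2$ minimizers on $U$.

(b) If $(\lambda,z)\ne0$, no chart contains a smooth curve $w_1(s)$ with $w_1'(0)\ne0$ such that $E_1(y,w_1(s))$ is flat at $s=0$.

(c) Every formal arc has $d_i=q$ for all $i$. Along it, none of the following functions is flat at $t_0$:

- (c1) $\alpha_i$;
- (c2) $J_iv$, where $v(t)$ is smooth and $v(t_0)\ne0$;
- (c3) $f_i-f_l$, where $i\ne l$;
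- (c4) $\Omega_{il}$, provided that $m\ge3$ and that, at $t_0$, $f_i\ne f_l$ and no weight vanishes;
- (c5) $a_1-a_2$, provided that $m=2$ and that, at $t_0$, $f_1\ne f_2$ and $J_1,J_2$ are invertible.

**Proof.** There are countably many choices of $\lambda$, charts, and indices. It suffices to show that each violation gives a regular zero of a map as in Lemma 4.1, determined by these choices.

Set $N:=2p+2$. Choose $e\in\mathcal E$ such that $\kappa:=(z,\lambda)\cdot e\ne0$ at the point considered. Adding $\varphi(t,x,u)e$ to $F$ adds $\kappa\varphi$ to $H$. Perturbations need only be specified near the finitely many points involved.

(a) Take $m=2p+3$, $\eta=(y,w)$, and let $\Phi$ consist of the left sides of (13). There are at most $mq+2p+1$ variables and exactly $mq+2p+2$ equations. Perturbations $\psi(u)e$ make the derivative onto, since the values and gradients of $\psi$ at distinct points are arbitrary.

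(b) Reparametrize the curve so that one coordinate of $w_1(s)$ is $s$ plus a constant. Let $\eta$ consist of $y$, this constant, and the Taylor coefficients of orders $0,\dots,N$ of the other coordinates. Let $\Phi$ consist of the coefficients of the same orders of $E_1$. Then

$$n_1\le2p+2+(q-1)(N+1)<q(N+1)=n_2.$$

Write $u(s)=u_1(w_1(s))$. By (10), $u'(0)\ne0$. Choose $\ell$ with $\ell\cdot u'(0)=1$. For $\gamma\in\mathbb R^q$ and $0\le k\le N$, put

$$\psi(u):=[\ell\cdot(u-u(0))]^k\,\gamma\cdot(u-u(0)).$$

Then

$$\psi_u(u(s))=s^k\big[\gamma+k(\gamma\cdot u'(0))\ell\big]+O(s^{k+1}).$$

The expression in brackets is a linear function of $\gamma$ with determinant $1+k$. The perturbations $\psi e$ therefore give a block triangular, surjective derivative.

(c) Regard the components of $w$ and $m-1$ of the weights as unknown functions, and (13) as equations. If some $d_i<q$, there are more equations than unknown functions. Otherwise the numbers are equal, and each possible violation creates an excess as follows.

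In (c1), we may take $\alpha_i\equiv0$, which removes an unknown. In (c2), we normalize one component of $v$ to 1, which adds $q-1$ unknowns and $q$ equations. A violation of (c3) is possible only in Case A. Since $p\ge2$, we can then choose $j\le p$ such that $(z(t_0),\lambda)$ and the $j$th coordinate vector of $\mathbb R^{p+1}$ are independent, and we add the $j$th component of $f_i-f_l$ as an equation. In (c4) and (c5), we add the stated scalar function as an equation.

Let $\eta$ consist of $y(t_0)$ and the Taylor coefficients of orders $0,\dots,N$ of the unknown functions. Given $(F,\eta)$, replace these functions by the corresponding polynomials, and solve $y'=\sum\alpha_iX_i$ exactly near $t_0$. Let $\Phi(F,\eta)$ consist of the Taylor coefficients of orders $0,\dots,N$ of the equations along this solution. These are computed recursively from finitely many derivatives of $F$, so $\Phi$ has the form required in Lemma 4.1. Moreover,

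$$n_2-n_1\ge(N+1)-(2p+1)>0,$$

and a violating formal arc gives a zero of $\Phi$. It remains to show that this zero is regular. Below, $y(t)$ is the exact solution just defined, and $0\le k\le N$.

Consider first the perturbation $(t-t_0)^k\psi(u)e$. The variation of $y(t)$ is $O(|t-t_0|^{k+1})$. Hence the coefficients of order less than $k$ of $H_i$, $E_i$, $J_iv$, and $f_i$ do not vary. The coefficients of order $k$ of the first three vary by

$$\kappa\psi(u_i),\qquad\kappa\psi_u(u_i),\qquad\kappa\psi_{uu}(u_i)(u_i)_{w_i}v,$$

evaluated at $t_0$. These can be prescribed independently, by (10) and because the $u_i$ are distinct. The derivative is thus onto for the equations (13), and also when those of (c2) are added. This settles the case $d_i<q$, and cases (c1) and (c2).

For (c3), use in addition $(t-t_0)^k\psi(u)e'$, where $(z(t_0),\lambda)\cdot e'=0$ and $e_j'=1$. Up to order $k$, it varies only the coefficient of order $k$ of the added equation, by $\psi(u_i)-\psi(u_l)$.

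For (c4) and (c5), it suffices to find perturbations that leave $y(t)$ and (13) unchanged and vary the added equation by $(t-t_0)^k$ times a function that is nonzero at $t_0$.

In (c4), let $(i,l)=(1,2)$. For $u$ near the $j$th point $u_j(w_j(t_0))$, take

$$\varphi:=(t-t_0)^k\gamma_j(t)\cdot(x-x(t)).$$

Here $\gamma_1,\gamma_2$ are constant, $\gamma_3:=-(\alpha_1\gamma_1+\alpha_2\gamma_2)/\alpha_3$, and the other $\gamma_j$ vanish. Along the solution, $\varphi=0$, $\varphi_u=0$, and $\sum\alpha_j\gamma_j=0$. Hence $y(t)$ and (13) are unchanged. By (7), the variation of $\Omega_{12}$ is

$$\kappa(t-t_0)^k\big[\gamma_1\cdot(f_2-x')-\gamma_2\cdot(f_1-x')\big].$$

Since $f_1\ne f_2$ at $t_0$, the bracket can be made nonzero there.

In (c5), take

$$\varphi:=\tfrac12(t-t_0)^k\big[\gamma\cdot(x-x(t))\big]^2,\qquad\gamma:=(f_1-f_2)|_{t_0}.$$

This is independent of $u$, so the functions $E_i$ are unchanged. It vanishes with its first derivatives along the solution, so $y(t)$, and $H_i,X_i$ along it, are unchanged. The function $\Omega_{12}$ varies by $\kappa\varphi_x\cdot(f_2-f_1)$ plus a smooth multiple of $\varphi$. The vector $X_1-X_2$ has $t$-component zero and $x$-component $f_1-f_2$. By (14), the variation of $a_1-a_2$ along the solution is therefore

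$$-\kappa(t-t_0)^k\big[\gamma\cdot(f_1-f_2)\big]^2,$$

as required. □

## 5. Structure of Optimal Relaxed Controls

Proposition 4.1 concerns smooth objects, whereas an extremal is only Lipschitz and its control only measurable. The next lemma connects the two. *Nearly all* means all but countably many.

**Lemma 5.1.** Let $\zeta$ be any map from an uncountable set $A$ into a Euclidean space. After replacing $A$ by an uncountable subset, there is a smooth submanifold $S\supset\zeta(A)$, covered by one coordinate system, with the following properties.

(i) A smooth function on an open subset of $S$ is flat at $\zeta(t)$ for nearly all of those $t\in A$ at which it vanishes.

(ii) Let a linear system $Cv=c$ have smooth coefficients on an open subset of $S$, and be solvable at $\zeta(t)$ for all $t$ in an uncountable set $A'\subset A$. Then there is a smooth $v$, on an open subset of $S$, such that $Cv-c$ is flat at $\zeta(t)$ for uncountably many $t\in A'$.

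**Proof.** Choose $S$ of least dimension among the submanifolds that contain $\zeta(t)$ for uncountably many $t$. One of countably many coordinate patches of $S$ has the same property; restrict $S$ and $A$ accordingly.

If a function vanishes at a point without being flat, then it, or one of its partial derivatives, vanishes there with nonzero differential. Such points lie in countably many submanifolds of smaller dimension. Each contains $\zeta(t)$ for only countably many $t$. This proves (i).

For (ii), pass to an uncountable subset of $A'$ on which $C$ has constant rank and one fixed minor of that size is nonzero. On the open set where this minor is nonzero, solve the corresponding rows by Cramer's rule, setting the other unknowns to zero. At the points $\zeta(t)$ of the subset, the remaining rows hold by solvability. Now apply (i). □

Both properties persist when $S$ is replaced by an open subset and $A$ by an uncountable subset mapped into it.

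**Proposition 5.1.** Let $F\in\mathcal G$, and consider any extremal, with $\lambda=1$ in Case B. Nearly every $t\in(0,T)$ satisfies one of the following.

(I) The time $t$ lies in a smooth arc on which $M=\operatorname{supp}r$, and the points of $M(t)$ are nondegenerate.

(II) $M(t)=\{u_1,\dots,u_m\}$ with $m\ge3$, some tangent weight at $t$ has all components positive, and $\Omega(y(t),u_i,u_l)\ne0$ for all $i\ne l$.

**Proof.** Suppose that the set $A$ of times satisfying neither is uncountable. By Proposition 4.1(a), each $M(t)$ is finite. Passing to an uncountable subset, we may assume that its cardinality $m$ and the charts representing its points do not depend on $t\in A$. Let $w(t)$ be their parameters, and apply Lemma 5.1 to $\zeta(t):=(y(t),w(t))$. After discarding countably many times, the left sides of (13), restricted to $S$, are flat at every $\zeta(t)$.

*Step 1. The manifold $S$ can be taken to be a graph.* Let $P(y,w):=y$. Suppose that $P|_S$ fails to be an immersion at $\zeta(t)$ for uncountably many $t$. Apply Lemma 5.1(ii) to $dP\,v=0$, with a suitable fixed coordinate of the tangent vector $v$ set equal to 1. We obtain a vector field $v$ on an open subset of $S$ and a point $\zeta(t)$ at which $v\ne0$ and $dP\,v$ is flat.

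Along the integral curve $(\tilde y(s),\tilde w(s))$ through this point, $\tilde y(s)-\tilde y(0)$ is flat at 0. Thus $\tilde w_i'(0)\ne0$ for some $i$, and $E_i(\tilde y(0),\tilde w_i(s))$ is flat. This contradicts Proposition 4.1(b).

An immersion is locally an embedding. After shrinking $S$ and $A$, we may therefore assume that $S$ is the graph of a smooth map $w(y)$ over a submanifold $S_0\subset\mathbb R^{2p+1}$. We identify $S$ with $S_0$.

*Step 2. Construction of formal arcs.* A subset of $\mathbb R$ has only countably many points that are isolated on one side. For nearly all $t\in A$, there are thus $t_j\in A$ with $t_j\downarrow t$. A subsequence defines a tangent weight $\alpha$, and

$$\frac{y(t_j)-y(t)}{t_j-t}\ \longrightarrow\ \sum_i\alpha_iX_i.$$

Since $y(t_j),y(t)\in S_0$, this weight solves, at $y=y(t)$, the linear system

$$\sum_i\alpha_i=1,\qquad\sum_i\alpha_iX_i\in T_yS_0.\tag{15}$$

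Discard the countably many other times from $A$.

Let $A'\subset A$ be uncountable. By Lemma 5.1(ii), there is a smooth $\alpha(y)$ such that $\sum\alpha_i-1$ and the normal component of $\sum\alpha_iX_i$ are flat at $y(t_0)$, for uncountably many $t_0\in A'$. Divide $\alpha$ by $\sum\alpha_i$. Project $\sum\alpha_iX_i$ orthogonally onto $TS_0$, and divide the result by its $t$-component. These operations change the functions only by terms flat at $y(t_0)$.

The integral curve of the resulting field through $y(t_0)$, together with $w(y)$ and $\alpha(y)$, is a formal arc. Every function on $S_0$ that is flat at $y(t_0)$ is flat along this arc. The construction also applies with an equation $\alpha_i=0$ added to (15), provided that the enlarged system is solvable on $A'$.

*Step 3. Exclusion of degeneracies.* Since formal arcs exist, Proposition 4.1(c) gives $d_i=q$ for all $i$. Moreover, the following hold at $y(t)$ for nearly all $t\in A$:

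1. No solution of (15) has a zero component.
2. Each $J_i$ is invertible.
3. $f_i\ne f_l$ for $i\ne l$.
4. If $m\ge3$, then $\Omega_{il}\ne0$ for $i\ne l$.
5. If $m=2$, then $a_1\ne a_2$.

We verify these in order, discarding the exceptional times at each stage. If statement 1 failed on an uncountable set, Step 2 with some equation $\alpha_i=0$ would contradict (c1). If statement 2 failed, Lemma 5.1(ii) would give a nonvanishing smooth $v$ with $J_iv$ flat at uncountably many points $y(t)$, and Step 2 would contradict (c2). If statement 3, 4, or 5 failed, the function concerned would be flat at uncountably many points $y(t)$, by Lemma 5.1(i). Step 2 would then contradict (c3), (c4), or (c5), respectively.

Thus, at the remaining times, all minimizers are nondegenerate and the tangent weight of Step 2 is positive. If $m\ge3$, alternative (II) holds, a contradiction. If $m=1$, Lemma 2.1 gives $r=\delta_{u_1(y)}$ near $t$. Then $y$ solves a smooth differential equation and (I) holds, again a contradiction.

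*Step 4. The case $m=2$.* Differentiate the flat function $H_1-H_2$ on $S_0$ along the tangent vector $\alpha_1X_1+\alpha_2X_2$. The terms involving the derivative of $w$ vanish, because $H_u=\xi_i$ is normal to the stratum. By (4) and (7),

$$(H_1-H_2)_yX_1=(H_1-H_2)_yX_2=\Omega_{12}.$$

Hence $\Omega_{12}=0$ at $y(t)$ for $t\in A$, and $\Omega_{12}$ is flat there for nearly all $t$. Differentiating $\Omega_{12}$ and the $E_i$ along the same vector gives $\alpha_1a_1+\alpha_2a_2=0$. Since $\alpha_i>0$ and $a_1\ne a_2$, we get $a_1a_2<0$.

Choose such a time $t_0$ which is an accumulation point of $A$ from both sides. Near $t_0$, Lemma 2.1 gives $r=\beta\delta_{u_1(y)}+(1-\beta)\delta_{u_2(y)}$, with $\beta$ measurable. The switching function

$$\rho(t):=H(y(t),u_1(y(t)))-H(y(t),u_2(y(t)))$$

vanishes at the nearby points of $A$ and satisfies

$$\rho'=\Omega_{12},\qquad\rho''=\beta a_1+(1-\beta)a_2\quad\text{a.e.}\tag{16}$$

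Here $\Omega_{12},a_1,a_2$ are evaluated at the branches $u_i(y(t))$, and are Lipschitz in $t$. By (5), $\rho''=a_2$ where $\rho>0$, and $\rho''=a_1$ where $\rho<0$.

If $a_1<0<a_2$, then $|\rho|$ is strictly convex on each interval where $\rho\ne0$. Hence $\rho$ vanishes between any two of its zeros, and $\rho\equiv0$ near $t_0$.

If $a_2<0<a_1$, consider the Lipschitz function

$$W:=\tfrac12(\rho')^2-a_2\max(\rho,0)+a_1\max(-\rho,0).$$

Near $t_0$, we have $W\ge c|\rho|$ for some $c>0$. Where $\rho\ne0$, the terms of $W'$ containing $\rho'$ cancel, so $|W'|\le C|\rho|$. Almost everywhere on $\{\rho=0\}$, we have $\rho'=0$, $W=0$, and $W'=0$. Since $W(t_0)=0$, Gronwall's inequality gives $W\equiv0$ near $t_0$.

In both cases, $\rho\equiv0$ near $t_0$, and (16) yields $\beta=a_2/(a_2-a_1)\in(0,1)$. This is a smooth function of $y$. Thus $y$ solves a smooth differential equation and (I) holds at $t_0$, a contradiction. □

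We can now prove the main result.

**Theorem 5.1. Two-Atom Theorem.** Let Assumptions A1–A2 hold.

(i) There is a residual set of pairs $(f,L)\in\mathcal D$ such that, for all $T$, $x_0$, and arbitrary functions $g_0,g_1,g_2$, every locally optimal control of the Bolza problem is elementary.

(ii) Let $f$ be smooth, with $f(t,x,\cdot)$ injective on $U$ for all $(t,x)$. There is a residual set of smooth $L$ such that, for all $T$, $x_0$, and $g_0,g_1,g_2$ of class $C^2$, every normal locally optimal control of the Bolza problem is elementary.

**Proof.** Take the set $\mathcal G$ of Proposition 4.1, in Case A for (i) and in Case B for (ii). For an extremal of finite index, Lemma 3.2 excludes alternative (II) of Proposition 5.1 at every time. Nearly every time then lies in a smooth arc, so the control is elementary.

In (i), a locally optimal $r$ also locally minimizes $\int_IL$ among the controls with the same endpoint $x_T$. Apply Lemma 3.1 with $g_0=0$, $g_1(x)=x-x_T$, and no inequalities. Then $(\lambda,z(T))=(\lambda_0,\lambda_1)\ne0$, and we obtain an extremal of finite index. In (ii), apply Lemma 3.1 to the given problem. Normality allows us to take $\lambda=1$. □

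Part (ii) includes $f(t,x,u)=u$, that is, nonconvex problems of the calculus of variations with velocities restricted to $U$. The next theorem covers the Mayer form used in Ref. 3.

**Theorem 5.2.** Under Assumption A1, there is a residual set of smooth $f$ with the following properties, for all $T$ and $x_0$.

(i) If all solutions of (1) exist on $I$, then every point reachable at time $T$ by a relaxed control is reachable by an elementary control. In that case, every Mayer problem that has an optimal relaxed control has an elementary one.

(ii) Let $r$ be locally optimal for a Mayer problem with $g_0,g_1,g_2$ of class $C^2$. If $z(T)\ne0$ for every multiplier of $r$, then $r$ is elementary.

**Proof.** By the Kuratowski–Ulam theorem, for $f$ in a residual set there is an $L$ such that $(f,L)$ belongs to the set $\mathcal G$ of Case A.

For (i), the controls reaching a given point form a compact subset of $R$, on which $\int_IL$ is continuous. A minimizer is elementary by Theorem 5.1(i). For (ii), Lemma 3.1 gives an extremal of finite index with $\lambda=0$. It is also one for $(f,L)$, and the first paragraph of the preceding proof applies. □

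The next result shows that two cannot be replaced by one in either part of Theorem 5.1.

**Proposition 5.2.** Let $U=\{-1,1\}$, $T=1$, $x_0=0$, and $g_0=0$, with no terminal constraints. Let $F^0$ be given by $f=(u,0,\dots,0)$ and $L=(x^1)^2$, where $x^1$ is the first coordinate of $x$. For all $F$ in a neighborhood of $F^0$ in $\mathcal D$, every optimal control has two atoms on an interval of length at least $1/2$.

**Proof.** For $F$ near $F^0$, all trajectories lie in a fixed compact set and are uniformly Lipschitz. As $F\to F^0$, the optimal cost tends to zero. Hence the optimal states, and then their adjoints with $\lambda=1$, tend uniformly to zero.

Take $u_1=1$ and $u_2=-1$. For $F^0$, we have $\Omega_{12}=-4x^1$, $a_1=-4$, and $a_2=4$. Thus $a_1<0<a_2$ along every optimal extremal when $F$ is near $F^0$. By the convexity argument following (16), the zero set of $\rho$ is an interval, possibly empty.

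On each of the at most two complementary intervals, the control is constant and $|(x^1)'|\ge1/2$. Their lengths therefore tend to zero as $F\to F^0$. On the remaining interval, $\beta=a_2/(a_2-a_1)\in(0,1)$. □

Genericity cannot be omitted. Let $U$ be the vertex set of a $p$-simplex centered at the origin of $\mathbb R^p$, and take $f=u$, $L=|x|^2$, $x_0=0$, and $g_0=0$. The unique optimal control has $p+1$ atoms. By Theorem 5.1(ii), an arbitrarily small smooth change of $L$ reduces this number to at most two.

Normality cannot be omitted from Theorem 5.1(ii) either. In the same example, adjoin a state with derivative $|x|^2$ and require it to vanish at both ends. The only admissible control then has $p+1$ atoms, whatever the running cost.

We do not claim that the exceptional set $\Gamma$ is finite; accumulation of switching times is a stable phenomenon for extremals (Ref. 16). Our perturbations depend on $t$, so the theorems make no assertion about genericity within the autonomous class. Pathwise state constraints are not covered.

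## 6. Discrete Relaxed Controls

We use the Euler discretization of Ref. 3. Let $0=t_{n0}<\dots<t_{nk}=T$, $k=k(n)$, be partitions with intervals $I_{ni}$ of lengths $h_{ni}$, where $\max_ih_{ni}\to0$. Let $r_n=r_{ni}$ on $I_{ni}$, with no restriction on the number of atoms. A *discrete extremal* satisfies

$$x_{n,i+1}=x_{ni}+h_{ni}f(t_{ni},x_{ni},r_{ni}),\qquad x_{n0}=x_0,\tag{17a}$$

$$z_{ni}=z_{n,i+1}+h_{ni}H_x(y_{ni},r_{ni}),\qquad y_{ni}:=(t_{ni},x_{ni},z_{n,i+1}),\tag{17b}$$

$$\operatorname{supp}r_{ni}\subset\operatorname*{argmin}_{u\in U}H(y_{ni},u),\tag{17c}$$

where $H$ is formed with a number $\lambda^n\ge0$. These are the necessary conditions of Ref. 3, Theorem 3.2, with the running cost adjoined as a state.

Weak-star convergence alone gives no bound on the number of atoms of $r_n$. For generic data, however, the following holds.

**Theorem 6.1.** Under Assumptions A1–A2, let $F\in\mathcal G$. Let $r$ be an admissible elementary control, for instance one of the optimal controls in Theorem 5.1. Suppose that discrete extremals satisfy

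$$r_n\to r,\qquad(\lambda^n,z_{nk})\to(\lambda,z_T)\ne0,$$

with $\lambda>0$ in Case B. Then there is a closed countable set $\Gamma'\subset I$ with the following property. For every compact $K\subset I\setminus\Gamma'$ and all large $n$, each $r_{ni}$ with $I_{ni}\cap K\ne\emptyset$ has at most two atoms. In particular, the total length of the intervals on which $r_{ni}$ is not supported by two points tends to zero.

**Proof.** Cut off $F$ outside a neighborhood of the trajectory of $r$, and apply Lemmas 4.2 and 4.4 and the proof of Theorem 4.2 in Ref. 3. The discrete states and adjoints converge uniformly to those of an extremal with control $r$. In particular, the cutoff has no effect for large $n$.

This extremal need not have finite index. However, at a time in a smooth arc of $r$, every tangent weight has at most two positive components. Alternative (II) of Proposition 5.1 is therefore impossible there, and (I) holds for nearly all $t$.

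At such a time, apply Lemma 2.1 with parameter $(y,\lambda)$. By uniform convergence and (17c), there is an open interval about $t$ such that, for large $n$, each $r_{ni}$ whose interval meets it has at most two atoms. Let $\Gamma'$ be the complement in $I$ of the union of these open intervals. It is closed and countable, and finitely many of the intervals cover $K$. The last assertion follows because $\Gamma'$ has measure zero. □

For example, consider a Bolza problem with $F\in\mathcal G$, no terminal constraints, $g_0$ of class $C^2$, and the boundedness assumption of Ref. 3. We can take $\lambda^n=1$, and cluster points of discrete optimal controls are optimal. Every sequence of discrete optimal controls therefore has a subsequence to which Theorem 6.1 applies. Along it, the construction of classical controls in Ref. 3, Section 5, needs only two pieces per time step, except on a set of vanishing length.
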